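\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}

\title{Rings and Multi-Player Path Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Several players share the nodes of a finite arc-labelled digraph, and each of them ranks the infinite sequences of labels. Which rankings ensure that every such game has a subgame perfect equilibrium in positional strategies? Answers are known for one player and for two antagonistic players. This paper gives an answer for any number of players with unrelated interests, provided that their preferences are \emph{rigid}. Rigidity is a restriction on ties, which holds whenever no player is indifferent between two distinct ultimately periodic sequences. For rigid preferences, all games have a positional subgame perfect equilibrium if and only if all one-player games and all games on a single cycle with exits have one. Equilibrium outcomes are then obtained by backward induction on finite trees that depend on the digraph only. If rigid preferences are also layered, the one-player games alone decide the matter. In general, cycles of bounded length are not enough, even for two players, and the equivalence fails without rigidity.
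\end{abstract}

\section{Introduction}

Le Roux~\cite{LR07} asked which preferences over sequences of labels ensure that every finite arc-labelled digraph has a choice of one arc per node that is optimal from all nodes at once. He settled the case of total orders, and he presented his work as a tool for carrying sequential games from trees over to graphs. In such a game the nodes have different owners with different preferences. This paper settles the total order case, and somewhat more, in that setting.

For two antagonistic players, Gimbert and Zielonka~\cite{GZ05} proved that all finite games have optimal positional strategies as soon as all one-player games of both players do. There are similar lifts for stochastic games~\cite{GZ16}, finite memory~\cite{BLORV22}, and coloured vertices~\cite{BL26}. All of them assume antagonism. Without it, equilibria may already fail to exist on one cycle with exits~\cite{SV03,BEGM12}, and related cyclic conflicts cause instability in routing~\cite{GSW02}.

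Two general results on non-antagonistic players are close to the present one. Le Roux~\cite{LR15} characterised the linear preferences that yield subgame perfect equilibria, not necessarily positional, for all outcome functions in the difference hierarchy: they are the \emph{layered} preferences without infinite ascending chains. Bruy\`ere, Le Roux, Pauly, and Raskin~\cite{BLPR16} showed that layered preferences over prefix-independent outcomes yield positional \emph{weak} subgame perfect equilibria on finite graphs, that is, strategies that resist finite deviations. No counterpart of the Gimbert--Zielonka theorem seems to be known for players with unrelated preferences over infinite plays.

\subsection{Contribution}

A \emph{ring game} is played on one directed cycle, where some nodes may also leave for good along a path that offers no further choice. The main result, Theorem~\ref{thm:spe}, reads as follows.

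\begin{quote}
For rigid preferences, every finite game has a positional subgame perfect equilibrium if and only if every one-player game and every ring game has one.
\end{quote}

The same holds for the equilibria of~\cite{LR07}, where deviations are positional too. In that case Theorem~\ref{thm:syn} turns the test into three conditions on the preferences themselves. Nothing is assumed about the number of players or labels, about continuity, or about how the interests of the players relate.

Rigidity covers all strict total orders, and also discounted sums with distinct rewards and generic discount factors. It excludes non-trivial prefix-independent preferences such as parity and mean payoff, unless their ties are broken first. Hence the result contains the characterisation of total orders from~\cite{LR07}, but it contains the lift of~\cite{GZ05} only in the rigid case.

The proof solves the equations stating that each node gets the best outcome that its successors offer. These equations need not be monotone or contracting, and they may have several solutions. A direct induction on the arcs therefore meets a difficulty: the equilibria of two smaller games need not fit together. The remedy is to prove more, namely that a solution is given by a finite expression built from the operations of the equations.

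\begin{itemize}
\item An equation where the unknown occurs once describes a ring. If all rings are solvable, a bounded iteration that starts from the outcome of cycling forever reaches a solution.
\item An equation with several occurrences is split into two simpler ones, which are solved alternately, each with the previous solution as an extra exit.
\item The unknowns of a system are eliminated one after the other.
\end{itemize}

Splitting a choice in two is an idea from~\cite{GZ05}, and the elimination follows Beki\'c~\cite{Bekic84}. Solving the equations only rules out finite deviations, so an invariant about cycles is carried through the three stages to rule out the infinite ones.

The expressions do not depend on the preferences. As a result, whenever rigid preferences guarantee equilibria, some equilibrium is found by backward induction on trees determined by the digraph (Corollary~\ref{cor:tree}). Another consequence is a lift from one player to arbitrarily many, for rigid layered preferences (Corollary~\ref{cor:layer}). Two examples mark the limits of the main result. The ring test cannot be restricted to short rings or to fewer players (Theorem~\ref{thm:long}), and rigidity cannot be dropped (Theorem~\ref{thm:ties}).

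\subsection{Contents}

Section~\ref{sect:games} defines games, equilibria, and rigidity. Section~\ref{sect:rings} introduces the conditions on preferences. Section~\ref{sect:exist} proves that they are sufficient and checks them for layered preferences. Section~\ref{sect:nec} proves that they are necessary. Section~\ref{sect:syn} states the resulting equivalences and gives the two examples. No proof relies on an outside result about games.

\subsection{Conventions}

Two non-empty sets are fixed, $L$ for the labels and $I$ for the players. The letter $u$ denotes a non-empty finite sequence of labels, and $u^\omega$ its infinite repetition. Free variables in displayed conditions are universally quantified.

A \emph{walk} is a finite, possibly empty, sequence of consecutive arcs, and a \emph{path} is an infinite one. Unlike in~\cite{LR07}, both may revisit nodes freely. Arcs, walks, and paths stand for their labels when they are compared or used as prefixes. If $w$ is a node of a simple cycle $\gamma$, then $\gamma_w$ is the closed walk that goes once round $\gamma$ from $w$.

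\section{Games and Equilibria}\label{sect:games}

Subsection~\ref{subsect:games} defines the games, Subsection~\ref{subsect:eq} defines two notions of equilibrium, and Subsection~\ref{subsect:rigid} states the assumption on ties.

\subsection{Games}\label{subsect:games}

A game is a dalograph in the sense of~\cite{LR07} whose nodes have owners.

\begin{defn}[Game]
A game is a finite digraph, possibly with loops and parallel arcs, in which every arc has a label in $L$, and every node has an owner in $I$ and at least one outgoing arc. In a one-player game, all nodes have the same owner.
\end{defn}

The second kind of test game is defined next.

\begin{defn}[Ring game]
A ring game consists of a simple cycle, some of whose nodes have one further outgoing arc, called an exit. Each exit leads to its own chain of fresh nodes of outdegree one, which ends in a cycle.
\end{defn}

An exit starts exactly one path, and any ultimately periodic sequence can be the label of this path. An exit is referred to by that sequence.

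\subsection{Equilibria}\label{subsect:eq}

Each player compares the infinite sequences of labels.

\begin{defn}[Profile]
A profile gives each player $i$ a total preorder $\preceq_i$ on $L^\omega$, called her preference. Its strict part is $\prec_i$ and its equivalence is $\sim_i$. Greater sequences are preferred.
\end{defn}

As in~\cite{LR07}, a strategy records the positional choices of all nodes at once.

\begin{defn}[Strategy]
A strategy $\sigma$ selects one outgoing arc at every node. The path that follows $\sigma$ from a node $v$ is written $p(\sigma,v)$. An $i$-variant of $\sigma$ is a strategy that agrees with $\sigma$ at all nodes that $i$ does not own.
\end{defn}

The first notion below extends that of~\cite{LR07} to several players. The second is the usual one, with arbitrary deviations after arbitrary histories.

\begin{defn}[Equilibria]
A strategy $\sigma$ is a global equilibrium if $p(\sigma',v)\preceq_i p(\sigma,v)$ for all players $i$, nodes $v$, and $i$-variants $\sigma'$ of $\sigma$.

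It is a positional subgame perfect equilibrium (positional SPE) if $\delta\pi\preceq_i\delta\,p(\sigma,v)$ for all players $i$, nodes $v$, walks $\delta$ ending at $v$, and paths $\pi$ from $v$ that follow $\sigma$ at the nodes that $i$ does not own.
\end{defn}

Every positional SPE is a global equilibrium.

\subsection{Rigid Profiles}\label{subsect:rigid}

In a rigid profile, ties are shared by all players and survive prefixing. Moreover, the prefix $u$ is neutral only in front of the sequences that are tied with $u^\omega$.

\begin{defn}[Rigidity]
A profile is rigid if the following hold for all ultimately periodic $\alpha$ and $\beta$.
\begin{align}
\alpha\sim_i\beta\quad&\Rightarrow\quad\alpha\sim_j\beta\ \wedge\ a\alpha\sim_j a\beta\tag{R1}\\
u\alpha\sim_i\alpha\quad&\Rightarrow\quad\alpha\sim_i u^\omega\tag{R2}
\end{align}
\end{defn}

A profile without ties between distinct ultimately periodic sequences is rigid, since $u\alpha=\alpha$ implies $\alpha=u^\omega$. For instance, let $L$ be countable, and let a player maximise a discounted sum in which distinct labels have distinct rewards. For two distinct ultimately periodic sequences, the difference of the sums is a non-zero rational function of the discount factor. So for all but countably many factors, this player has no such ties.

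From here to the end of Subsection~\ref{subsect:syn}, all profiles are rigid. An \emph{outcome} is a class of tied ultimately periodic sequences, and such a sequence also denotes its class. Let $O$ be the set of outcomes. Rigidity is used through three facts.

\begin{itemize}
\item Each $\preceq_i$ is a total order on $O$. Its maximum operation is written $\max_i$.
\item The outcome $ax$ is well defined for $a\in L$ and $x\in O$.
\item The only solution of $ux=x$ in $O$ is $u^\omega$.
\end{itemize}

\section{Preferences and Rings}\label{sect:rings}

Subsection~\ref{subsect:order} lists some order properties of profiles. Subsection~\ref{subsect:rings} describes ring games as maps on outcomes.

\subsection{Order Properties}\label{subsect:order}

The first two properties come from~\cite{LR07}, and they are restated here for total orders on $O$.

\begin{defn}[E-prefix and subcontinuity]
A profile is E-prefix if it satisfies the first formula below on $O$, and subcontinuous if it satisfies the second.
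\[x\preceq_i y\ \Rightarrow\ ax\preceq_i ay\qquad\qquad u^\omega\preceq_i x\ \Rightarrow\ ux\preceq_i x\]
\end{defn}

A player may gain by cycling forever although she gains nothing from one more lap. The third property says that in this case everybody gains by cycling forever.

\begin{defn}[Loop unanimity]
A profile is loop-unanimous if it satisfies the following formula on $O$.
\[ux\preceq_i x\prec_i u^\omega\quad\Rightarrow\quad x\prec_j u^\omega\]
\end{defn}

\subsection{Rings}\label{subsect:rings}

When outcomes are propagated backwards along a cycle, each arc adds a label and each exit offers an alternative.

\begin{defn}[Ring]
A step is either a prefixing $x\mapsto ax$ with $a\in L$, or an option $x\mapsto\max_i(c,x)$ of a player $i$, with $c\in O$. A ring is a sequence of steps $h_1,\dots,h_m$ that contains a prefixing, and in which cyclically adjacent options belong to the same player. Its map is $R=h_m\circ\dots\circ h_1$. Its word is the sequence $u$ obtained from the empty sequence by applying its prefixings in order. The ring is solvable if $R$ has a fixed point in $O$.
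\end{defn}

A \emph{lap} from $x$ applies $h_1,\dots,h_m$ in turn, starting with $x$. An option $\max_i(c,\cdot)$ \emph{fires} when its input is strictly worse than $c$ for $i$. Otherwise it returns its input. Deleting options from a ring leaves a ring with the same word.

Rotating the steps preserves solvability, because $g\circ f$ fixes $g(x)$ whenever $f\circ g$ fixes $x$. Adjacent options can be merged into one. So every ring can be put in the \emph{normal form} $N_0\circ\dots\circ N_{k-1}$, where $N_j(x)$ is either $a_jx$ or $\max_{i_j}(c_j,a_jx)$. This form describes the ring game whose $j$-th node has an arc labelled $a_j$ to the next node and, in the second case, has the owner $i_j$ and the exit $c_j$.

Iterating the map of a solvable ring need not lead to a fixed point. The next lemma shows that it does when the starting point is $u^\omega$ and the smaller rings are solvable too.

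\begin{lem}\label{lem:conv}
Assume that all rings are solvable. If a ring has the map $R$, the word $u$, and $n$ options, then $R^n(u^\omega)$ is a fixed point of $R$.
\end{lem}

\begin{proof}
Run successive laps from $z=u^\omega$, and let $J_k$ be the set of the positions of the options that fire during the first $k$ laps. If $J_1$ is empty, then $R(z)=uz=z$. Otherwise $J_1\subseteq\dots\subseteq J_{n+1}$ are non-empty sets of at most $n$ elements, so $J_k=J_{k+1}$ for some $k\leq n$. Delete the options outside $J_k$, and let $R'$ be the map of the resulting ring. The runs of the two rings from $z$ agree for $k+1$ laps.

Let $x$ be a fixed point of $R'$. Some option $h$ fires in the $R'$-lap from $x$. Indeed, otherwise $x=ux$, so $x=z$, whereas an option does fire in the $R'$-lap from $z$. Since $h$ was not deleted, it also fires in the $l$-th lap from $z$ for some $l\leq k$. Right after $h$ these two laps hold the same outcome, so the $l$-th lap ends with $x$. Thus $R^l(z)=x$. As $l+1\leq k+1$, the two rings agree on the next lap, so $R(x)=R'(x)=x$. Since $l\leq n$, it follows that $R^n(z)=x$.\qed
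\end{proof}

\section{Equilibrium Existence}\label{sect:exist}

Subsection~\ref{subsect:expr} sets up expressions and equations, Subsection~\ref{subsect:proof} solves them and derives equilibria, and Subsection~\ref{subsect:layer} treats layered preferences.

\subsection{Expressions}\label{subsect:expr}

Fix a finite digraph in which every node has an outgoing arc. Its nodes serve as sorts, and there are infinitely many variables of each sort.

\begin{defn}[Expression]
The expressions of sort $v$ are defined inductively. They are:
\begin{itemize}
\item the variables of sort $v$;
\item the constants $\gamma^\omega$, for the non-empty closed walks $\gamma$ at $v$;
\item the expressions $e\,t$, where $e$ is an arc from $v$ to some $w$ and $t$ has sort $w$;
\item the joins $t\vee t'$, where $t$ and $t'$ have sort $v$.
\end{itemize}
\end{defn}

Suppose that labels, owners, and a profile are given, and that the variables take values in $O$. Every expression then has a value in $O$: an arc prefixes its label, and a join of sort $v$ takes the maximum for the owner of $v$. Substitution is written $t[X:=s]$. When only one variable varies, $t(x)$ is the value of $t$ when this variable has the value $x$.

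The arcs met from the root of $t$ down to a leaf form the \emph{walk} of this leaf. The subexpressions met on the way, including $t$ and the leaf, are said to be \emph{above} the leaf.

\begin{defn}[System and circuit]
A system is a finite family of equations $X=t_X$, whose left-hand sides are distinct variables called unknowns. Each $t_X$ has the sort of $X$, and every occurrence of an unknown in $t_X$ has a non-empty walk. The other variables are parameters.

A circuit is a cyclic sequence of $k\geq1$ distinct unknowns $X_1,\dots,X_k$, together with one occurrence of $X_{l+1}$ in $t_{X_l}$ for each $l$ modulo $k$.
\end{defn}

The walks of the occurrences of a circuit concatenate into a non-empty closed walk. A subexpression above one of these occurrences sits at a definite point of the closed walk. Its \emph{loop outcome} is $\gamma^\omega$, where $\gamma$ is the closed walk read from that point. The following invariant will rule out infinite deviations.

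\begin{defn}[Safe solution]
A witness for a circuit is a subexpression above one of its occurrences whose value is at least as good as its loop outcome, for the owner of its sort. A solution of a system is safe if, under this solution, every circuit has a witness.
\end{defn}

The aim is to produce safe solutions by purely syntactic means.

\begin{defn}[Solver]
A solver for a system gives each unknown an expression of the same sort, whose variables are parameters of the system, with the following property. For all labels and owners, all rigid profiles whose rings are all solvable, and all values of the parameters, the values of these expressions form a safe solution.
\end{defn}

\subsection{The Proof}\label{subsect:proof}

The first stage deals with a single occurrence of the unknown.

\begin{lem}\label{lem:one}
A system $X=t$ in which $X$ occurs exactly once in $t$ has a solver.
\end{lem}

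\begin{proof}
Let $\gamma$ be the walk of the occurrence, and let $n$ be the number of joins above it. Put $s_0=\gamma^\omega$ and $s_{k+1}=t[X:=s_k]$. The solver is $s_n$.

Indeed, fix the values of the parameters, and read the operations from the occurrence up to the root. Each arc is a prefixing. Each join is an option, because its other argument does not contain $X$. Cyclically adjacent joins have the same sort, since $t$ has the sort of $X$. So these steps form a ring with word $\gamma$, and the value of $s_n$ is a solution by Lemma~\ref{lem:conv}.

If no option fires in the lap from $\gamma^\omega$, then the solution is $\gamma^\omega$, and $t$ is a witness. Otherwise let $\max_i(c,\cdot)$ be the first option that fires in this lap. Only prefixings have acted before it, so its input is the loop outcome $z$ of the corresponding join, and $z\prec_i c$. Whatever the value of $X$, the value of this join is at least as good as $c$ for $i$. So the join is a witness.\qed
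\end{proof}

Rigidity bounds the number of solutions of an equation.

\begin{lem}\label{lem:count}
For given values of the parameters, a system $X=t$ has at most as many solutions as $t$ has leaves.
\end{lem}

\begin{proof}
Let $x=t(x)$. Descend from the root, and at each join enter an argument that has the same value as the join. This reaches a leaf, of value $c$ and walk $\delta$, with $x=\delta c$. If the leaf is not $X$, then $c$ does not depend on $x$. If it is $X$, then $\delta$ is non-empty and $x=\delta x$, so $x=\delta^\omega$. In both cases the leaf determines $x$.\qed
\end{proof}

The second stage is the core of the proof.

\begin{lem}\label{lem:many}
Every system $X=t$ with one equation has a solver.
\end{lem}

\begin{proof}
By induction on the number $n$ of occurrences of $X$ in $t$. If $n=0$, take $t$ itself. If $n=1$, use Lemma~\ref{lem:one}. Now let $n\geq2$.

\emph{Rotation.} The smallest subexpression that contains all occurrences of $X$ is a join $r=r_1\vee r_2$, with $X$ on both sides. Replace it in $t$ by a fresh variable $Y$ of the same sort, and call the result $g$. So $t=g[Y:=r]$, and $g$ contains $Y$ once and does not contain $X$. Put $t_k=r_k[X:=g]$ for $k=1,2$. The occurrences of $Y$ in $t_1\vee t_2$ correspond one-to-one to those of $X$ in $t$, and corresponding walks are rotations of each other. In particular, each $t_k$ has fewer than $n$ occurrences of $Y$, all with non-empty walks.

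Suppose that $y$ is a safe solution of $Y=t_1\vee t_2$, and let $x=g(y)$. Then $r(x)=y$, so $t(x)=g(y)=x$. A subexpression above an occurrence of $Y$ comes either from $r$ or from $g$. In both cases it has a counterpart above the corresponding occurrence of $X$ in $t$, with the same sort, value, and loop outcome. So $x$ is a safe solution of $X=t$. It therefore suffices to find a solver $s$ for $Y=t_1\vee t_2$, and to return $g[Y:=s]$.

\emph{Alternation.} Let $Z$ be a fresh parameter of the sort of $Y$. The induction hypothesis provides a solver $q_0$ for $Y=t_1$, and solvers $s_k$ for $Y=Z\vee t_k$, where $k=1,2$. Define
\[q_{2m+1}=s_1[Z:=q_{2m}],\qquad q_{2m+2}=s_2[Z:=q_{2m+1}].\]
Let $K$ be the number of leaves of $t_1\vee t_2$. The solver is $q_{2K}$.

To see this, fix the values of the parameters. Let $i$ own the sort of $Y$, and let $y_m$ be the value of $q_m$. For the relevant $k$,
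\[y_{m+1}={\max}_i\bigl(y_m,\,t_k(y_{m+1})\bigr).\]
So $y_m\preceq_i y_{m+1}$, and $y_{m+1}$ is either $y_m$ or a fixed point of $t_k$. As $y_0$ is a fixed point of $t_1$, every $y_m$ is a fixed point of $t_1$ or of $t_2$. By Lemma~\ref{lem:count}, the sequence takes at most $K$ values. Hence $y_{2m}=y_{2m+1}=y_{2m+2}$ for some $m<K$. Call this value $y$. Both $s_1$ and $s_2$ return $y$ when $Z$ has the value $y$, so the sequence stays constant from there on, and $y_{2K}=y$.

It follows that $y$ is a safe solution of both equations $Y=Z\vee t_k$ when $Z$ has the value $y$. Thus $t_1(y)\preceq_i y$ and $t_2(y)\preceq_i y$. At least one of these is an equality, so $y$ solves $Y=t_1\vee t_2$. Finally, each occurrence of $Y$ in $t_k$ has a witness in $Z\vee t_k$. A witness inside $t_k$ is also a witness in $t_1\vee t_2$. If the witness is $Z\vee t_k$ itself, then $t_1\vee t_2$ is a witness, since it has the same value and loop outcome.\qed
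\end{proof}

The third stage eliminates the unknowns. Each solver is unrolled once before it is substituted, so that no circuit is lost.

\begin{lem}\label{lem:system}
Every system has a solver.
\end{lem}

\begin{proof}
By induction on the number of equations, the empty system being trivial. Pick an equation $X=t$. Lemma~\ref{lem:many} gives it a solver $s$, with the other unknowns as parameters. The expression $\hat s=t[X:=s]$ does not contain $X$, and it has the same value as $s$. Substitute $\hat s$ for $X$ in the other equations. The walks of the unknowns remain non-empty, so this is a smaller system, and it has a solver. Substituting that solver into $s$ gives an expression for $X$. The values of all these expressions solve the original system.

It remains to find a witness for each circuit. If the circuit consists of $X$ alone, the choice of $s$ provides one. Any other circuit gives a circuit of the smaller system with the same closed walk. This is clear if it avoids $X$. Otherwise it uses an occurrence of $X$ in some other right-hand side, followed by an occurrence of some $X'\neq X$ in $t$. The former has been replaced by a copy of $\hat s$, and the latter is still present in this copy, so the two merge into one occurrence of $X'$.

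The circuit of the smaller system has a witness. This witness arises from a subexpression above an occurrence of the original circuit, by substituting $s$ or $\hat s$ for $X$. Such a substitution changes neither the sort, nor the value, nor the loop outcome. So the original circuit has a witness too.\qed
\end{proof}

The equations of interest are those of the game itself.

\begin{defn}[Stable family]
A family of outcomes $(x_v)$, indexed by the nodes of a game, is stable if each $x_v$ is the best, for the owner of $v$, of the outcomes $e\,x_w$, where $e$ ranges over the arcs leaving $v$ and $w$ is the end of $e$.
\end{defn}

The following result needs neither E-prefix nor loop unanimity.

\begin{lem}\label{lem:stable}
If all rings are solvable, every game has a stable family such that each simple cycle $\gamma$ has a node $w$ whose owner $j$ satisfies $\gamma_w^\omega\preceq_j x_w$. The $x_v$ are the values of expressions without variables that depend on the digraph only.
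\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:system} to the system $X_v=\bigvee_{e:v\to w}e\,X_w$, with any bracketing. A solution is a stable family. A simple cycle $\gamma$ is a circuit, so it has a witness, of some sort $w$ and with loop outcome $\gamma_w^\omega$. This witness is $X_w$, or one of the terms of the equation of $X_w$, or a join of such terms. In every case $x_w$ is at least as good as its value for the owner of $w$.\qed
\end{proof}

A stable family can fail to give an equilibrium in only one way.

\begin{lem}\label{lem:dev}
Let the profile be E-prefix, let $(x_v)$ be stable, and let $\sigma$ select at each node $v$ an arc $e:v\to w$ with $x_v=e\,x_w$. Then $p(\sigma,v)$ has the outcome $x_v$. If $\sigma$ is not a global equilibrium, there are a player $i$ and a simple cycle $\gamma$ such that $\gamma_wx_w\preceq_i x_w\prec_i\gamma_w^\omega$ for all nodes $w$ of $\gamma$.
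\end{lem}

\begin{proof}
Write $p(\sigma,v)=\delta\eta^\omega$, where $\eta$ is a cycle at a node $w$. Then $x_w=\eta x_w$, so $x_w=\eta^\omega$ and $x_v=\delta\eta^\omega$.

Now let $\sigma'$ be an $i$-variant with $x_v\prec_i p(\sigma',v)$. Every arc $e:w\to w'$ selected by $\sigma'$ satisfies $e\,x_{w'}\preceq_i x_w$. This holds by stability if $i$ owns $w$, and with equality otherwise. By E-prefix, $\delta x_{w'}\preceq_i x_w$ for every walk $\delta$ from $w$ to $w'$ that follows $\sigma'$.

Let $\gamma$ be the simple cycle in which $p(\sigma',v)$ ends, and let $w$ be any of its nodes. Then $\gamma_wx_w\preceq_i x_w$. Moreover $p(\sigma',v)=\delta\gamma_w^\omega$ for a walk $\delta$ from $v$ to $w$, so $\delta x_w\preceq_i x_v\prec_i\delta\gamma_w^\omega$. By E-prefix and totality, $x_w\prec_i\gamma_w^\omega$.\qed
\end{proof}

The sufficient condition follows.

\begin{thm}\label{thm:exist}
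If a rigid profile is E-prefix and loop-unanimous, and if all its rings are solvable, then every game has a global equilibrium.
\end{thm}

\begin{proof}
Take the family of Lemma~\ref{lem:stable} and the strategy of Lemma~\ref{lem:dev}. If it were not a global equilibrium, loop unanimity would give a simple cycle $\gamma$ with $x_w\prec_j\gamma_w^\omega$ for all its nodes $w$ and all players $j$. This contradicts the choice of the family.\qed
\end{proof}

The one-player games bridge the gap between the two notions of equilibrium.

\begin{lem}\label{lem:spe}
Assume that the profile is E-prefix and that every one-player game has a positional SPE. Then every global equilibrium is a positional SPE.
\end{lem}

\begin{proof}
Let $\sigma$ be a global equilibrium, and let $i$, $v$, $\delta$, and $\pi$ be as in the definition of positional SPE. At the nodes of the other players, keep only the arcs selected by $\sigma$. Attach a fresh chain that is labelled like $\delta$ and leads to $v$, and give all nodes to $i$. A positional SPE of this game yields an $i$-variant $\sigma'$ of $\sigma$ with $\delta\pi\preceq_i\delta\,p(\sigma',v)$. Since $p(\sigma',v)\preceq_i p(\sigma,v)$, E-prefix and transitivity give $\delta\pi\preceq_i\delta\,p(\sigma,v)$.\qed
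\end{proof}

\subsection{Application to Layered Preferences}\label{subsect:layer}

The notion below comes from~\cite{LR15,BLPR16}. It includes a single player, a team with a common interest, and two opposed teams.

\begin{defn}[Layered profile]
A profile is layered if $O$ has a partition into totally ordered layers such that all players strictly prefer any outcome of a higher layer to any outcome of a lower one, and such that on each layer the orders of any two players are equal or opposite.
\end{defn}

For such profiles, the conditions on several players follow from those on one player.

\begin{lem}\label{lem:layer}
A rigid, layered, E-prefix, and subcontinuous profile is loop-unanimous, and all its rings are solvable.
\end{lem}

\begin{proof}
Suppose that loop unanimity fails, so $ux\preceq_i x\prec_i u^\omega$ and $u^\omega\prec_j x$. Then $x$ and $u^\omega$ lie in one layer, on which $i$ and $j$ are opposed. E-prefix and subcontinuity give $u^\omega\preceq_j ux\preceq_j x$. So $ux$ lies in this layer too, and $x\preceq_i ux$. Hence $ux=x$ and $x=u^\omega$, a contradiction.

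Turn to the rings. Split into singletons every layer on which all players agree. Write $x\sqsubseteq y$ if the layer of $x$ is not higher than that of $y$. After the splitting, this holds exactly when $x\preceq_i y$ for some $i$. So prefixings preserve $\sqsubseteq$. Options preserve it too, and they never lower the layer. In particular, every step maps each layer into a layer.

On a given layer, every step is monotone for the order of any player $k$. For prefixings this is E-prefix. An option $\max_i(c,\cdot)$ acts on the layer as the identity, as a constant, or as the maximum or minimum with $c$ for $\preceq_k$.

Consider a ring with map $R$ and word $u$, and let $z=u^\omega$. If no option fires in the lap from $z$, then $z$ is a fixed point. Otherwise rotate the ring so that the first option to fire becomes the last step, and rename $R$, $u$, and $z$ accordingly. The last step is now $\max_k(c,\cdot)$ with $z\prec_k c$. Let $x_n=R^n(z)$. Then $z\prec_k x_n$ for $n\geq1$. Moreover $z=uz\sqsubseteq R(z)$, so $x_0\sqsubseteq x_1\sqsubseteq x_2\sqsubseteq\cdots$.

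First case: options fire in infinitely many laps. Some option then fires twice, so $x_n=x_{n'}$ for some $n<n'$. The outcomes $x_n,\dots,x_{n'}$ lie in one layer, on which $R$ is monotone. A periodic point of a monotone map of a total order is fixed, so $R(x_n)=x_n$.

Second case: the last firing is that of an option $\max_i(d,\cdot)$ in lap $n\geq1$. Then $x_{n+1}=ux_n$. Write $u=u'u''$, where the possibly empty $u'$ is prefixed after this option, so that $x_n=u'd$. The option does not fire in the next lap, so $d\preceq_i u''x_n$, and therefore $x_n\preceq_i ux_n$. If this is an equality, then $x_n$ is a fixed point.

Otherwise $x_n\prec_i z$ by subcontinuity, so $x_n\sqsubseteq z$. Then $x_0,\dots,x_n$ lie in one layer, which $R$ maps monotonically into itself. From $x_0\prec_k x_1$ one gets $x_n\preceq_k x_{n+1}$. From $z\prec_k x_n$ and subcontinuity one gets $x_{n+1}\preceq_k x_n$. So again $x_{n+1}=x_n$.\qed
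\end{proof}

\section{Consequences of Equilibrium Existence}\label{sect:nec}

This section derives the hypotheses of Theorem~\ref{thm:exist} from the two kinds of test games. The one-player games in the first lemma are those of~\cite{LR07}.

\begin{lem}\label{lem:nec-one}
If every one-player game has a global equilibrium, then the profile is E-prefix and subcontinuous.
\end{lem}

\begin{proof}
Suppose that $x\prec_i y$ and $ay\prec_i ax$. Let a node of $i$ choose between two paths of outcomes $x$ and $y$, and let an arc labelled $a$ lead to it from a fresh node. Choosing $x$ is not optimal from the former node, and choosing $y$ is not optimal from the latter.

Suppose that $u^\omega\preceq_i x\prec_i ux$. Then $x\neq u^\omega$, so $u^\omega\prec_i x$. Take two nodes of $i$, each with an exit $x$ and a chain labelled $u$ to the other. If neither exits, then exiting is better. If one of them exits, it would get $ux$ under the variant in which only the other exits.\qed
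\end{proof}

An equilibrium of a ring game provides a fixed point.

\begin{lem}\label{lem:nec-ring}
If the profile is subcontinuous and every ring game has a global equilibrium, then all rings are solvable.
\end{lem}

\begin{proof}
Take a ring in normal form and a global equilibrium of its game. Let $x_j$ be the outcome from the $j$-th node. It suffices to show that $x_j=N_j(x_{j+1})$ for all $j$, with cyclic indices. If the node stays on the cycle, then $x_j=a_jx_{j+1}$, and its exit, if any, is no better.

If the node exits, then $x_j=c_j$, and one needs $a_jx_{j+1}\preceq_{i_j}c_j$. If another node exits too, the variant that stays at node $j$ yields $a_jx_{j+1}$, which gives the inequality. Otherwise let $u$ label the cycle read from node $j$. That variant yields $u^\omega$, so $u^\omega\preceq_{i_j}c_j$. By subcontinuity, $a_jx_{j+1}=uc_j\preceq_{i_j}c_j$.\qed
\end{proof}

Loop unanimity is forced by a ring with two exits, whose cycle of improvements is the one in the example of~\cite{SV03}.

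\begin{lem}\label{lem:nec-unan}
If the profile is E-prefix and subcontinuous and every ring game has a global equilibrium, then the profile is loop-unanimous.
\end{lem}

\begin{proof}
Suppose that $ux\preceq_i x\prec_i u^\omega$ and $u^\omega\prec_j x$. By E-prefix, the sequence $(u^nx)$ is non-increasing for $i$, so it never equals $u^\omega$. By rigidity, its consecutive terms are distinct. For $j$, E-prefix gives $u^\omega\preceq_j u^nx$, and subcontinuity then gives $u^{n+1}x\preceq_j u^nx$. Therefore
\[u^3x\prec_i x\prec_i u^\omega\qquad\mbox{and}\qquad u^\omega\prec_j u^2x\prec_j ux.\]
Take a node of $i$ with the exit $x$ and a node of $j$ with the exit $u^2x$, each with a chain labelled $u$ to the other. In each of the four strategies, one player gains at her own node by switching.
\[\begin{array}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\mbox{Who exits}&\mbox{Who switches}&\mbox{Old outcome}&\mbox{New outcome}\\\hline
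\mbox{both}&j&u^2x&ux\\
\mbox{only }i&i&x&u^\omega\\
\mbox{neither}&j&u^\omega&u^2x\\
\mbox{only }j&i&u^3x&x
\end{array}\]
So this ring game has no global equilibrium.\qed
\end{proof}

\section{The Characterisation and Its Limits}\label{sect:syn}

Subsection~\ref{subsect:syn} puts the previous results together. Subsection~\ref{subsect:ex} shows that two natural strengthenings are false.

\subsection{Synthesis}\label{subsect:syn}

The first theorem concerns positional deviations.

\begin{thm}\label{thm:syn}
For a rigid profile, the following are equivalent.
\begin{enumerate}
\item Every game has a global equilibrium.
\item Every one-player game and every ring game has a global equilibrium.
\item The profile is E-prefix and loop-unanimous, and all its rings are solvable.
\end{enumerate}
\end{thm}

\begin{proof}
$1\Rightarrow2$ is trivial, $2\Rightarrow3$ follows from Lemmas~\ref{lem:nec-one}, \ref{lem:nec-ring}, and~\ref{lem:nec-unan}, and $3\Rightarrow1$ is Theorem~\ref{thm:exist}.\qed
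\end{proof}

The second theorem concerns arbitrary deviations.

\begin{thm}\label{thm:spe}
For a rigid profile, every game has a positional SPE if and only if every one-player game and every ring game has a positional SPE.
\end{thm}

\begin{proof}
Assume that the test games have positional SPEs. These are global equilibria. By Theorem~\ref{thm:syn}, the profile is E-prefix and every game has a global equilibrium, which is a positional SPE by Lemma~\ref{lem:spe}. The converse is trivial.\qed
\end{proof}

For layered profiles the ring test disappears. With a single total order, the first claim below is the characterisation of~\cite{LR07}. With two opposite preferences, the second claim is the rigid case of the lift of~\cite{GZ05}.

\begin{cor}\label{cor:layer}
Let a profile be rigid and layered. Every game has a global equilibrium if and only if the profile is E-prefix and subcontinuous. Every game has a positional SPE if and only if every one-player game has one.
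\end{cor}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:nec-one} and~\ref{lem:layer} and Theorem~\ref{thm:exist}. The second follows from the same results and Lemma~\ref{lem:spe}.\qed
\end{proof}

The proof also reduces games on graphs to games on finite trees. The trees are very large, and no claim of efficiency is made.

\begin{cor}\label{cor:tree}
For every finite digraph without dead ends there are finite binary trees $T_v$, one per node $v$, with the following property. The inner vertices of $T_v$ are marked with nodes, and its leaves with ultimately periodic paths from $v$. Choose any labels, any owners, and any rigid profile under which all games have global equilibria. Let each inner vertex be played by the owner of its mark. Then some global equilibrium has, from each node $v$, the outcome of backward induction on $T_v$.
\end{cor}

\begin{proof}
Take the expressions of Lemma~\ref{lem:stable}. By Theorem~\ref{thm:syn} and the proof of Theorem~\ref{thm:exist}, their values are the outcomes of a global equilibrium. Mark each join with its sort, and push the arcs down to the leaves. This preserves the values, because $a\max_i(x,y)=\max_i(ax,ay)$ by E-prefix. Evaluating the resulting tree is backward induction.\qed
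\end{proof}

\subsection{Examples}\label{subsect:ex}

\subsubsection{Long Rings}

In~\cite{LR15} the obstruction to layering involves two players and three outcomes. No bound of this kind exists for positional equilibria.

\begin{thm}\label{thm:long}
Let $n\geq2$. There are profiles of total orders, over $2n$ labels, under which some ring game has no global equilibrium, and such that:
\begin{enumerate}
\item in the first profile there are $n$ players, and every game that involves at most $n-1$ of them has a positional SPE;
\item in the second profile, for even $n$, there are two players, and every one-player game and every ring game with fewer than $n$ exits has a positional SPE.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The profiles.} The labels are $a_j$ and $b_j$, for $j$ modulo $n$. Distribute the indices among the players: one each for the first claim, and according to parity for the second. Add markers $m_j$, and order all the symbols in $n$ consecutive blocks of three, namely
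\[a_{n-1}<m_0<b_{n-1}\qquad\mbox{and}\qquad b_{j-1}<m_j<a_{j-1}\quad\mbox{for }j\neq0.\]
Let $\varphi_i$ replace $b_j$ by $a_jm_j$ for each index $j$ of player $i$, and leave the other labels unchanged. This map is injective on $L^\omega$. Player $i$ compares sequences by the lexicographic order of their images, so her preference is a total order that prefixing preserves.

In a one-player game, compactness gives a best sequence $x_v$ from each node $v$, and $x_v=e\,x_w$ for some arc $e:v\to w$. Selecting such arcs gives a positional SPE.

Next, $x\prec_i u^\omega$ implies $x\prec_i ux$. Indeed, let $U=\varphi_i(u)$ and write $\varphi_i(x)=U^kX$, where $X$ does not begin with $U$. Both comparisons are decided by the first difference between $X$ and $U$. So the premise of loop unanimity never holds. By Lemmas~\ref{lem:dev} and~\ref{lem:spe}, every game with a stable family has a positional SPE. This applies to every ring game whose ring is solvable.

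\emph{A ring game without equilibrium.} Let the node $v_j$ belong to the player with index $j$. Give it an arc labelled $a_j$ to $v_{j-1}$, and the exit $b_j^\omega$. For its owner, the image of the exit begins with $a_jm_j$. The image of staying begins with $a_ja_{j-1}$ if $v_{j-1}$ stays, and with $a_jb_{j-1}$ if $v_{j-1}$ exits. In an equilibrium, $v_j$ must therefore do the same as $v_{j-1}$ for $j\neq0$, and $v_0$ must do the opposite of $v_{n-1}$. This is impossible.

\emph{Other rings.} It remains to show that an unsolvable ring in normal form has at least $n$ options and involves all players. The second claim then follows from the remark on stable families, and the first from Theorem~\ref{thm:exist} and Lemma~\ref{lem:spe}.

Extend the steps to $L^\omega$, and let $d(x,y)\leq\infty$ be the length of the longest common prefix of $x$ and $y$. Feed $x\prec_i y$ to a map $N(x)=\max_i(c,\ell x)$, where $\ell$ is a label, and let $w$ be the longest common prefix of $\ell x$ and $\ell y$. Then $d$ strictly increases, except possibly when $\ell x\prec_i c\prec_i\ell y$. In that case the outputs are $c$ and $\ell y$, and $\varphi_i(c)$ begins with $\varphi_i(w)$. Since no image of a label begins with a marker, there are two possibilities.

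\begin{itemize}
\item The sequence $c$ begins with $w$, and $d$ strictly increases.
\item One has $w=w'a_j$ for an index $j$ of $i$, and $c$ begins with $w'b_j$. Then $d$ is unchanged. Call this a \emph{level move} of index $j$.
\end{itemize}

After a level move of index $j$, the first differing labels are $a_j$ and $b_j$. Before it, the images of the first differing labels begin on opposite sides of $m_j$. The only marker between $a_j$ and $b_j$ is $m_{j+1}$. So two consecutive level moves have consecutive indices.

Let $R$ be the map of an unsolvable ring. A fixed point in $L^\omega$ would be ultimately periodic, as it would either end with the constant of an option or satisfy $x=ux$. So there is none. The map $R$ never decreases $d$, so it is continuous. By compactness, $d(x,R(x))$ has a finite maximum $D$, attained at some $x$.

Run the pair $(x,R(x))$ through the ring forever. After each lap it has the form $(y,R(y))$, so $d$ stays equal to $D$. Hence every node has an option, and every move is level. The indices increase by one at each move, so all players are involved. Each move adds the label of its node at the front of the common prefix, and removes the letter $a_j$ at its end. The label added by a move is thus the one removed $D$ moves later. So all the $a_j$ are labels of the ring, which has at least $n$ nodes.\qed
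\end{proof}

\subsubsection{Ties}

The last example satisfies (R1) but not (R2). It encodes matching pennies.

\begin{thm}\label{thm:ties}
There is a non-rigid profile with two players under which all one-player games and all ring games have positional SPEs, whereas some game has no global equilibrium.
\end{thm}

\begin{proof}
The labels are the integers modulo $4$, and the players are Even and Odd. A sequence has \emph{type} $k$ if the set of labels that occur infinitely often in it is $\{k\}$ or $\{k,k+1\}$. Even wins the sequences of even type and Odd wins those of odd type. The other sequences are \emph{void}. Each player likes her wins best, then the wins of the other, and then the void sequences. She is indifferent within each of the three classes. Finite prefixes play no role.

In a path of type $k$, the arcs used infinitely often form a strongly connected subgraph, which contains a simple cycle of type $k$. So in a one-player game, the best class from each node is attained on a reachable simple cycle. Choose a best simple cycle and route to it all the nodes that can reach it. The remaining nodes have no arcs to these, so the construction can be repeated on them. This gives a positional SPE.

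In a ring game, suppose first that some exits are wins for their owners, and take exactly those. From each node of the cycle, one player then wins by her own exit. The other cannot pass that exit, and has no winning exit before it. Suppose next that no exit is a win for its owner. If the cycle is void and some exit is not, take one such exit and no other. Otherwise take no exit. Then either all paths are void, or all nodes of the cycle get a non-void sequence and the loser cannot win by deviating. In every case the strategy is a positional SPE.

Finally, let Even choose between two arcs labelled $0$ and $2$ that lead to a node of Odd, and let Odd choose between two arcs labelled $1$ and $3$ that lead back. Even wins with the pairs $(0,1)$ and $(2,3)$, and Odd wins with $(2,1)$ and $(0,3)$. The loser always wins by switching.\qed
\end{proof}

\section{Conclusion}

For rigid preferences, and in particular for strict total orders, positional equilibria can fail for only two reasons. Either some player already has a game without equilibrium on her own, or the players conflict along a single cycle. When neither happens, every finite game has a positional subgame perfect equilibrium, whose outcomes come from backward induction on finite trees. The cycle that reveals a conflict may have to be arbitrarily long and to involve all players.

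The case of general ties is not settled here. Theorem~\ref{thm:spe} still gives a sufficient condition for it, since an equilibrium remains one when strict preferences are weakened, but Theorem~\ref{thm:ties} shows that the test games alone no longer suffice. The preferences of that example are not positionally determined in antagonistic games. This leaves a natural question: does the ring test remain exact under (R1) alone, when each preference is positionally determined in the sense of~\cite{GZ05}?

\begin{thebibliography}{10}

\bibitem{Bekic84}
H.~Beki\'c.
Definable operations in general algebras, and the theory of automata and flowcharts.
In \emph{Programming Languages and Their Definition}, LNCS 177. Springer, 1984.

\bibitem{BL26}
R.~Berthon and S.~Le~Roux.
Positional determinacy with colored vertices: a 1-to-2-player lift.
In \emph{CONCUR}, 2026. arXiv:2607.07415.

\bibitem{BEGM12}
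E.~Boros, K.~Elbassioni, V.~Gurvich, and K.~Makino.
On Nash equilibria and improvement cycles in pure positional strategies for Chess-like and Backgammon-like $n$-person games.
\emph{Discrete Mathematics}, 312, 2012.

\bibitem{BLORV22}
P.~Bouyer, S.~Le~Roux, Y.~Oualhadj, M.~Randour, and P.~Vandenhove.
Games where you can play optimally with arena-independent finite memory.
\emph{Logical Methods in Computer Science}, 18(1), 2022.

\bibitem{BLPR16}
V.~Bruy\`ere, S.~Le~Roux, A.~Pauly, and J.-F.~Raskin.
On the existence of weak subgame perfect equilibria.
arXiv:1612.01402, 2016.

\bibitem{GZ05}
H.~Gimbert and W.~Zielonka.
Games where you can play optimally without any memory.
In \emph{CONCUR}, LNCS 3653. Springer, 2005.

\bibitem{GZ16}
H.~Gimbert and W.~Zielonka.
Pure and stationary optimal strategies in perfect-information stochastic games with global preferences.
arXiv:1611.08487, 2016.

\bibitem{GSW02}
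T.~G.~Griffin, F.~B.~Shepherd, and G.~Wilfong.
The stable paths problem and interdomain routing.
\emph{IEEE/ACM Transactions on Networking}, 10(2), 2002.

\bibitem{LR07}
S.~Le~Roux.
Graphs and path equilibria.
arXiv:0712.1521, 2007.

\bibitem{LR15}
S.~Le~Roux.
Infinite subgame perfect equilibrium in the Hausdorff difference hierarchy.
arXiv:1505.06320, 2015.

\bibitem{SV03}
E.~Solan and N.~Vieille.
Deterministic multi-player Dynkin games.
\emph{Journal of Mathematical Economics}, 39, 2003.

\end{thebibliography}

\end{document}
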